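\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem*{AssumptionA}{Assumption (A)}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dep}{\mathsf{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{On optimal stopping of diffusions with finitely many inspections and a sharp approximation result for stopping times}
\author{Claude}
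\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
\noindent In this article, we determine how much of the value of a finite-horizon optimal stopping problem is lost when the state can be inspected only $N$ times, each date being fixed at the previous inspection. The state is a time-homogeneous elliptic diffusion and the data are bounded and Lipschitz. In dimension one we prove a universal law: unless the smallest optimal stopping time is deterministic, the loss is $\exp(-(1+o(1))\sqrt{N/8})$. The constant does not depend on the coefficients, the rewards or the horizon, and nothing is assumed about the free boundary. The same law holds in every dimension under an interior ball condition on the stopping region, and in no dimension can a nontrivial problem converge faster than root-exponentially. Without a geometric condition, the worst loss is $\exp(-\Theta(N^{1/4}))$ in dimension two and $N^{-d/(2d-4)}$, up to logarithms, in dimension $d\geq3$. The proofs rest on two approximation results for hitting times, one constructing good schedules and one limiting what any schedule can achieve.
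\end{abstract}

\section{Introduction}

This article concerns the finite-horizon optimal stopping problem for the $d$-dimensional diffusion
\begin{equation}\label{SDE}
dX_s = b(X_s)ds+\sigma(X_s)dW_s,\quad s\geq t,\qquad X_t=x.
\end{equation}
Writing $X^{t,x}$ for the solution and $\Tc_{t,T}$ for the set of $[t,T]$-valued stopping times, we consider
\begin{equation}\label{Value}
J(t,x,\tau) = \E\bigg[\int_t^\tau e^{-\kappa(s-t)}f(X^{t,x}_s)ds+e^{-\kappa(\tau-t)}g(X^{t,x}_\tau)\bigg],\qquad v(t,x)=\sup_{\tau\in\Tc_{t,T}}J(t,x,\tau).
\end{equation}
Here $\kappa\geq0$, the functions $b,\sigma,f,g$ are bounded and Lipschitz, and $\sigma\sigma^T$ is uniformly elliptic. The first time $\hat\tau^{t,x}$ at which $v(s,X^{t,x}_s)=g(X^{t,x}_s)$ is the smallest optimal stopping time. To implement it, one has to watch the state without interruption.

Cosso and Perelli \cite{CP} study how $v$ depends on the class of admissible stopping times. They approximate any element of $\Tc_{t,T}$ by times $\sum_i\tau_i\one_{G_i}$, in which the past selects one of finitely many rules $\tau_i$ involving only the future increments of $W$. They deduce that these rules alone give the full value. Each $\tau_i$, however, still requires continuous observation. We ask what remains of the value if the selected rules are deterministic waiting times, and the selection can be repeated $N$ times.

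We call \emph{$N$-schedule} a sequence of stopping times $t=\theta_0\leq\theta_1\leq\dots\leq\theta_N\leq T$ such that each $\theta_{k+1}$ is known at time $\theta_k$. The process is stopped at $\theta_N$; repeated dates allow for stopping after fewer inspections. We set
\begin{equation}\label{vN}
v_N(t,x)=\sup_{N\text{-schedules}}J(t,x,\theta_N),\qquad e_N=v-v_N.
\end{equation}
If $\hat\tau^{t,x}$ is almost surely constant, then $e_1(t,x)=0$. Our main result (Theorem \ref{T:Sharp}) is that, for $d=1$, in every other case
\begin{equation}\label{Law}
\lim_{N\to\infty}\frac{\log e_N(t,x)}{\sqrt N} \ = \ -\frac1{\sqrt8}.
\end{equation}
Thus $(8+o(1))\log^2(1/\eps)$ inspections are necessary and sufficient to come within $\eps$ of the value. The stopping region may have infinitely many components, its boundary may jump, and smooth fit may fail. The American put is a particular case (Corollary \ref{C:Put}).

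For $d\geq2$, the law \eqref{Law} holds if the time sections of the stopping region are unions of balls of a fixed radius. The lower bound $e^{-C\sqrt N}$ needs no geometric condition, and it gives the correct order of $\log e_N$ for the American basket put. In general, however, the rate depends on the dimension (Theorem \ref{T:General}):
\[
e_N\leq Ce^{-cN^{1/4}}\quad\text{if }d=2,\qquad\qquad e_N\leq C\Big(\frac{\log^3N}{N}\Big)^{\frac{d}{2d-4}}\quad\text{if }d\geq3.
\]
Neither exponent can be improved, even for Brownian motion (Theorem \ref{T:Examples}).

The constant in \eqref{Law} has the following origin. At distance $r$ from the stopping region, waiting for a time $r^2/a^2$ carries a risk of about $e^{-a^2/2}$ of missing the region. It also multiplies the mean of $r^\gamma$ by about $1-\gamma(1-\gamma)/(2a^2)$. The best power is $\gamma=1/2$, as in Hardy's inequality. If the loss with $n$ inspections left is $e^{-U(n)}$, one can afford $a^2=2U$. This gives $U'=1/(16U)$, that is, $U=\sqrt{n/8}$. To show that no schedule does better, we need lower bounds on the costs of stopping early and of waiting too long. We derive both from the monotonicity of $v$ in time, without any regularity theory for the free boundary.

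For fixed exercise dates the known rates are polynomial. On a uniform grid the loss is $O(N^{-1/2})$ for Lipschitz gains and $O(N^{-1})$ for semiconvex ones \cite{BP}. For a class of one-dimensional perpetual problems, Dupuis and Wang \cite{DW} show that it is exactly of the order of the mesh. Stopping problems with costly or rationed observations also have a long history, see \cite{AS,Bather,AF} and, more recently, \cite{BK,BEG}. That literature is mainly concerned with the structure of optimal policies. Bayraktar and Kravitz \cite{BK} also prove convergence of the values as $N\to\infty$ in a detection problem, where, unlike here, the state is hidden. We know of no earlier determination of the rate of $e_N$.

Shortening the steps near a boundary is a classical device in simulation, see \cite{Muller} for the walk on spheres and \cite{HR} for adaptive time steps. The closest work in method is that of Binder and Braverman \cite{BB}. Using subharmonic functions, they prove that the walk on spheres comes within $\eps$ of the boundary in $O(\log\frac1\eps)$ steps for domains with thick complement, in $O(\log^2\frac1\eps)$ steps for planar domains, and in $O(\eps^{4/d-2})$ steps for $d\geq3$. They also show that these bounds are tight for that algorithm. We borrow their strategy for our upper bounds, and the exponent $2-4/d$ is theirs. Our problem differs in that the step lengths must be fixed in advance, the budget $N$ binds on every path, the boundary moves, and the lower bounds must hold for all schedules.

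Our assumptions are more restrictive than those of \cite{CP}: the proofs use both ellipticity and time homogeneity. We do not determine the best constant for $d=2$, nor the logarithmic factor for $d\geq3$.

\vspace{2mm}

\noindent The article has two further sections. Section \ref{S:Problem} expresses the loss of a schedule as a sum of nonnegative terms and proves the results described above. It uses two results on hitting times (Theorems \ref{T:Upper} and \ref{T:Lower}), which do not involve the rewards and are proved in Section \ref{S:Approx}.

\section{The optimal stopping problem with $N$ inspections}\label{S:Problem}

\textbf{Probabilistic framework and notations.} We fix a horizon $T>0$ and an $m$-dimensional Brownian motion $W=(W_s)_{s\geq0}$, with completed natural filtration $(\Fc_s)_{s\geq0}$. We write $B(y,r)$ for the closed ball with center $y$ and radius $r$, and set $\dist(x,\emptyset)=+\infty$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $N$, on the schedule, or on the small scales chosen in the proofs. We work throughout under the following assumption.

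\begin{AssumptionA}
The functions $b,\sigma\colon\R^d\to\R^d,\R^{d\times m}$ and $f,g\colon\R^d\to\R$ are bounded and Lipschitz, and $\sigma\sigma^T\geq\lambda_0I$ for some $\lambda_0>0$.
\end{AssumptionA}

\noindent\textbf{State process.} We abbreviate $X^x=X^{0,x}$, and write $\Lc=\langle b,\nabla\rangle+\frac12\tr(\sigma\sigma^T\nabla^2)$. A function $w$ is called \emph{harmonic} in a space-time set if it is continuous there and $w(s,X_s)$ is a local martingale as long as $(s,X_s)$ stays in the set. We use four classical facts.
\begin{enumerate}[(F1)]
\item (\cite{Aronson}) For $0<h\leq T$, the density of $X^x_h$ at $y$ is at least $ch^{-d/2}\exp(-C|y-x|^2/h)$.
\item (Harnack's inequality, \cite{KS}) If $\varrho\leq1$ and $w\geq0$ is harmonic in $[s,s+2\varrho^2]\times B(y,2\varrho)$, then $w(s,y)\geq c\,w(s+\varrho^2,y')$ for all $y'\in B(y,\varrho)$.
\item (Support theorem, \cite{SV}) On a bounded time interval, $X^{t,x}$ stays with positive probability in any uniform neighborhood of any continuous path starting from $x$.
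\item A continuous local martingale starting from $0$, whose bracket is at most $A$, reaches the level $y>0$ with probability at most $e^{-y^2/(2A)}$.
\end{enumerate}

\noindent\textbf{Value function and stopping region.} With $v$ as in \eqref{Value}, let
\[
u=v-g,\qquad S=\{(t,x):u(t,x)=0\},\qquad S_t=\{x:(t,x)\in S\},
\]
so that $\hat\tau^{t,x}=\inf\{s\geq t:X^{t,x}_s\in S_s\}$.

\begin{Proposition}\label{P:Basic}
The function $v$ is bounded, continuous, nonincreasing in $t$, and Lipschitz in $x$ uniformly in $t$. Hence $S$ is closed, the sets $S_t$ increase with $t$, and $S_T=\R^d$. The process
\[
Y_s=\int_t^se^{-\kappa(s'-t)}f(X^{t,x}_{s'})ds'+e^{-\kappa(s-t)}v(s,X^{t,x}_s),\qquad s\in[t,T],
\]
is a supermartingale, and it is a martingale up to $\hat\tau^{t,x}$.
\end{Proposition}
\begin{proof}
Treating the discount factor as an extra coordinate puts us in the setting of \cite{CP}. The regularity of $v$ follows from the usual estimates for \eqref{SDE}. By \cite[Corollary 2.1]{CP}, the supremum in \eqref{Value} can be restricted to stopping times of $(W_s-W_t)_{s\geq t}$. So $v(t,\cdot)$ is the value at time $0$ for the horizon $T-t$, which gives the monotonicity. Finally, $Y$ is the Snell envelope of the gain process \cite[Remark 2.2]{CP}, and its stated properties are those in \cite[Theorem 2.2]{PS}.
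\end{proof}

\noindent\textbf{The loss of a schedule.} An $N$-schedule from $t$ is a sequence of stopping times $t=\theta_0\leq\dots\leq\theta_N\leq T$ such that $h_k=\theta_{k+1}-\theta_k$ is $\Fc_{\theta_k}$-measurable for every $k<N$. The error $e_N$ in \eqref{vN} is nonincreasing in $N$. In the schedules that we construct, $h_k$ is a function of $(\theta_k,X_{\theta_k})$ and of the number of inspections left. All our results therefore remain true if only the inspected positions may be used.

Stopping at $(t,x)$ costs $u(t,x)$. Waiting for a time $h\in[0,T-t]$ costs
\[
\ell(t,x,h)=v(t,x)-\E\bigg[\int_0^he^{-\kappa s}f(X^x_s)ds+e^{-\kappa h}v(t+h,X^x_h)\bigg].
\]
The function $\ell$ is nonnegative, and Lipschitz in $x$ uniformly in $(t,h)$. By the Markov property,
\begin{equation}\label{Add}
\ell(t,x,h+h')=\ell(t,x,h)+e^{-\kappa h}\E\big[\ell(t+h,X^x_h,h')\big].
\end{equation}
In particular $\ell$ is nondecreasing in $h$. We also set $\pi(t,x,h)=\P(\hat\tau^{t,x}<t+h)$ and, with $X=X^{t,x}$,
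\begin{equation}\label{Ec}
\Ec_N(t,x)=\inf_{N\text{-schedules}}\E\bigg[1\wedge\dist(X_{\theta_N},S_{\theta_N})+\sum_{k<N}\sqrt{h_k}\,\pi(\theta_k,X_{\theta_k},h_k)\bigg].
\end{equation}

\begin{Proposition}\label{P:Loss}
We have $e_N\leq C\Ec_N$. Moreover, given an $N$-schedule from $t$ and $t_0\in[t,T]$, put $\tau=\theta_N$, $\theta_k'=\theta_k\vee t_0$ and $h_k'=\theta_{k+1}'-\theta_k'$. Then $(\theta'_k)$ is an $N$-schedule from $t_0$, and
\begin{equation}\label{Z}
v(t,x)-J(t,x,\tau)\geq e^{-\kappa T}\E[Z],\qquad\text{where}\quad Z=u(\tau,X_\tau)+\sum_{k<N}\ell(\theta_k',X_{\theta_k'},h_k').
\end{equation}
\end{Proposition}
\begin{proof}
By the definition of $Y$, and by the strong Markov property with the $\Fc_{\theta_k}$-measurable time $h_k$,
\begin{align*}
v(t,x)-J(t,x,\tau)&=\E\big[Y_t-Y_\tau+e^{-\kappa(\tau-t)}u(\tau,X_\tau)\big],\\
\E\big[Y_{\theta_k}-Y_{\theta_{k+1}}\big|\Fc_{\theta_k}\big]&=e^{-\kappa(\theta_k-t)}\ell(\theta_k,X_{\theta_k},h_k).
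\end{align*}
Since $u$ is bounded and Lipschitz in $x$, we have $u(t,x)\leq C(1\wedge\dist(x,S_t))$. Next, with $\hat\tau=\hat\tau^{t,x}$,
\[
\ell(t,x,h)=\E\big[\one_{\{\hat\tau<t+h\}}(Y_{\hat\tau}-Y_{t+h})\big].
\]
Use $v=g$ at time $\hat\tau$ and $v\geq g$ at time $t+h$, and condition on $\Fc_{\hat\tau}$. This gives $\ell\leq C\sqrt h\,\pi$, whence $e_N\leq C\Ec_N$.

The sequence $(\theta'_k)$ is a schedule because $\Fc_{\theta_k}\subset\Fc_{\theta'_k}$. As $Y_\tau+Y_{t_0}=Y_{\tau\wedge t_0}+Y_{\tau\vee t_0}$ and $Y$ is a supermartingale, $\E[Y_t-Y_\tau]\geq\E[Y_{\theta'_0}-Y_{\theta'_N}]$. The second identity above, applied to $(\theta'_k)$, yields \eqref{Z}.
\end{proof}

\noindent\textbf{Nondegeneracy at one boundary point.} Every nontrivial problem has a boundary point near which both costs are bounded below by powers of the scale.

\begin{Proposition}\label{P:Touch}
Suppose that $\hat\tau^{t,x}$ is not a.s.\ constant. There exist $t_0\in(t,T)$, an open ball $O$ with center $x_1$ and radius $D_0$, and a point $z\in\partial O\cap S_{t_0}$, such that $O\cap S_{t_0}=\emptyset$ and the following holds for all small $\eps>0$. Write $\dep(y)=D_0-|y-x_1|$.
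\begin{enumerate}[\upshape i)]
\item If $t_0\leq s\leq t_0+\eps^{3/2}$ and $\dep(y)\geq\eps$, then $u(s,y)\geq v(s,y)-v(s+\eps^2,y)\geq\eps^C$.
\item If $z'\in S_{t_0}$, $\dist(z',O)\leq\eps$, $s\geq t_0$, $h\geq\eps^2$ and $s+h\leq t_0+\eps^{3/2}$, then
\[
\ell(s,y,h+\eps^2)\geq\eps^C\exp\big(-C|y-z'|^2/h\big),\qquad y\in\R^d.
\]
\item If $\dep(y)\geq3\eps$, the following event has probability at least $\eps^C$:
\[
G(y)=\big\{|X^{t,x}_{t_0}-y|\leq\eps\ \text{ and }\ u(s,X^{t,x}_s)\geq\eps^C\text{ for all }s\in[t,t_0]\big\}.
\]
\end{enumerate}
\end{Proposition}
\begin{proof}
\textsc{Step} 1. \emph{Choice of the point.} Let $t_1=\inf\{s\in[t,T]:S_s\neq\emptyset\}$. If $t_1=t$, take $x_1=x$; then $x_1\notin S_{t_1}$, since otherwise $\hat\tau^{t,x}=t$. If $t_1>t$, then $S_{t_1}\neq\R^d$, since otherwise $\hat\tau^{t,x}=t_1$; take any $x_1\notin S_{t_1}$. In both cases $t_1<T$.

The nonincreasing function $D(s)=\dist(x_1,S_s)$ is finite and positive on some open interval with left endpoint $t_1$. Choose $t_0$ in this interval at which $D$ is differentiable. Let $D_0=D(t_0)$, and let $z\in S_{t_0}$ be nearest to $x_1$. For some $C_0>0$ we have $D(s)\geq D_0-C_0(s-t_0)$ on $[t_0,T]$. Consequently $t_0+D_0/C_0\leq T$, and
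\begin{equation}\label{Cone}
(s,y)\notin S\qquad\text{whenever}\qquad C_0(s-t_0)^+<\dep(y).
\end{equation}

\noindent\textsc{Step} 2. \emph{Proof of} i). The first inequality holds because $v\geq g$. By Proposition \ref{P:Basic} and time homogeneity, the function
\[
w(s,y)=e^{-\kappa s}\big(v(s,y)-v(s+\eps^2,y)\big)
\]
is nonnegative, and it is harmonic where $(s+\eps^2,y)\notin S$. Put $s_1=t_0+D_0/(2C_0)$, so that $u(s_1,x_1)>0$. Choose $s_2>s_1$ with $u(s_2,x_1)=u(s_1,x_1)/2$. A telescoping sum gives $s^*\in[s_1,s_2]$ with $w(s^*,x_1)\geq c\eps^2$.

We join $(s,y)$ to $(s^*,x_1)$ by applications of (F2). Fix a small $c_1>0$. From the current point $(s',y')$, with $\dep'=\dep(y')$ and $\varrho=c_1\dep'$, we pass to time $s'+\varrho^2$ and to the point of $B(y',\varrho)$ nearest to $x_1$. Until $x_1$ is reached, each step multiplies $\dep'$ by $1+c_1$, so there are at most $C\log(1/\eps)$ steps. On the cylinder used at a given step we have $\dep\geq\dep'/2$. Summing a geometric series, the times in this cylinder, increased by $\eps^2$, are at most
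\[
t_0+2\eps^{3/2}+c_1(\dep')^2\leq t_0+\dep'/(4C_0),
\]
provided $c_1$ and $\eps$ are small. By \eqref{Cone}, $w$ is harmonic in the cylinder. We thus reach $x_1$ by time $t_0+D_0/(4C_0)$. A fixed neighborhood of $[t_0,s_2]\times\{x_1\}$ avoids $S$, so a bounded number of further steps leads to $(s^*,x_1)$. Therefore $w(s,y)\geq\eps^C$.

\vspace{2mm}

\noindent\textsc{Step} 3. \emph{Proof of} ii). Let $s'=s+h\geq t_0+\eps^2$. Since $v(s',z')=v(s'-\eps^2,z')=g(z')$,
\[
\ell(s',z',\eps^2)\geq\ell(s',z',\eps^2)-\ell(s'-\eps^2,z',\eps^2)=e^{-\kappa\eps^2}\E\big[v(s',X^{z'}_{\eps^2})-v(s'+\eps^2,X^{z'}_{\eps^2})\big].
\]
The integrand is nonnegative, and $\P(\dep(X^{z'}_{\eps^2})\geq\eps)\geq c$ by (F1). By i), the right-hand side is at least $\eps^C$. As $\ell$ is Lipschitz, after increasing $C$ we get $\ell(s',\cdot,\eps^2)\geq\eps^C$ on $B(z',\eps^C)$. Now apply \eqref{Add} with $h'=\eps^2$, and (F1).

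\vspace{2mm}

\noindent\textsc{Step} 4. \emph{Proof of} iii). Fix $t'\in(t_1,t_0)$. A continuous path that starts from $x$ at time $t$ and equals $x_1$ on $[t_1,t']$ has its graph outside $S$. By (F3), with probability at least $c$ we have $u(s,X_s)\geq c$ on $[t,t']$ and $\dep(X_{t'})\geq D_0/2$.

Let $\tilde w(s,y')$ be the probability that $X^{s,y'}$ stays in $\{\dep>\eps\}$ until $t_0$ and ends in $B(y,\eps)$. This function is harmonic in $[t',t_0)\times\{\dep>\eps\}$. By (F4), $\tilde w(t_0-c_2\eps^2,y)\geq1/2$ for a small $c_2>0$. From this point we build a chain backwards in time, moving towards $x_1$ with radii $\varrho_j=c_1\eps(1+c_1)^j$, where $c_1\leq1/4$ and $c_1^2<c_2$. We stop when $\varrho_j$ exceeds a small fixed constant, which takes at most $C\log(1/\eps)$ steps. Before step $j$ the depth $\dep$ is at least $2\eps+\varrho_j/c_1$, and the time to $t_0$ is $c_2\eps^2+\sum_{i<j}\varrho_i^2>\varrho_j^2$. Hence (F2) applies at every step. The chain ends in a fixed compact subset of $(t',t_0)\times O$. Boundedly many further steps give $\tilde w(t',y')\geq\eps^C$ whenever $\dep(y')\geq D_0/2$.

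Finally, if $s\leq t_0$ and $\dep(X_s)>\eps$, then $u(s,X_s)\geq u(t_0,X_s)\geq\eps^C$ by i). The Markov property at $t'$ concludes the proof.
\end{proof}

\noindent\textbf{The universal rate.} In dimension $d\geq2$ we consider two conditions on the stopping region.
\begin{itemize}
\item[(B)] There exists $R_0>0$ such that every $S_t$ is a (possibly empty) union of closed balls of radius $R_0$.
\item[(C)] There exists $\eps_0\in(0,1)$ such that, for all $(t,z)\in S$ and $\varrho\in(0,1]$, the set $S_t\cap B(z,\varrho)$ contains a closed ball of radius $\eps_0\varrho$.
\end{itemize}
Condition (B) implies (C). It holds, for instance, if the continuation regions $\R^d\setminus S_t$ are convex.

\begin{Theorem}\label{T:Sharp}
Suppose that $d=1$, or that \textup{(B)} holds. If $\hat\tau^{t,x}$ is not a.s.\ constant, then
\[
\lim_{N\to\infty}\frac{\log e_N(t,x)}{\sqrt N}=-\frac1{\sqrt8}.
\]
\end{Theorem}
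\begin{proof}
\textsc{Step} 1. \emph{Upper bound.} By Proposition \ref{P:Gauge}, $S$ has a gauge of type $(1,\beta)$ for every $\beta<1$. Theorem \ref{T:Upper} i) and Proposition \ref{P:Loss} show that the upper limit is at most $-1/\sqrt8$.

\vspace{2mm}

\noindent\textsc{Step} 2. \emph{Localization.} Fix $\lambda>1/8$, and let $M$ be given by Theorem \ref{T:Lower}. We use Proposition \ref{P:Touch} with $N$ large and
\begin{equation}\label{Scales}
r=N^{-6},\qquad\eps=r/N,\qquad\text{so that}\quad(N+1)r^2\leq\eps^{3/2}\quad\text{and}\quad(Nr)^2=o(\eps).
\end{equation}
Let $\nu$ be the positive multiple of $x_1-z$ with $|\sigma(z)^T\nu|=1$, and set $\xi(y)=\langle y-z,\nu\rangle$. For $|y-z|\leq2Nr$ we have:
\begin{enumerate}[a)]
\item if $\xi(y)\geq r/2$, then $\dep(y)\geq\eps$;
\item if $|\xi(y)|\leq3\eps$, there exists $z'\in S_{t_0}$ with $|y-z'|\leq C\eps$ and $\dist(z',O)\leq\eps$.
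\end{enumerate}
Indeed, $\dep(y)\geq\xi(y)/|\nu|-C(Nr)^2$, which gives a). For b), take $z'=z$ if $d=1$. Under (B), the point $z$ belongs to a ball of radius $R_0$ contained in $S_{t_0}$. This ball is disjoint from $O$, hence tangent to it at $z$. So the projection of $y$ on $\{\xi=0\}$ is within $C(Nr)^2$ of both balls, and b) follows.

Let $\bar W=\langle\sigma(z)^T\nu,W\rangle$, a standard real Brownian motion. If $|y-z|\leq Nr$ then, outside an event of probability at most $Ce^{-cN}$, for all $s'\in[s,s+Nr^2]$,
\begin{equation}\label{Coupling}
|X^{s,y}_{s'}-y|\leq Nr/2,\qquad\big|\xi(X^{s,y}_{s'})-\xi(y)-(\bar W_{s'}-\bar W_s)\big|\leq\eps.
\end{equation}
Both bounds follow from (F4). The drift contributes at most $CNr^2=o(\eps)$. For the first bound the bracket is at most $CNr^2$. For the second, as long as the first holds, it is at most $C(Nr)^2Nr^2=C\eps^2N^{-7}$.

\vspace{2mm}

\noindent\textsc{Step} 3. \emph{The cost of waiting.} Let $t_0\leq s\leq t_0+Nr^2$, $|y-z|\leq Nr$, and $|\xi(y)-rq|\leq\eps$ for some $q\in(1,M)$. We claim that, whenever $0\leq Hr^2\leq T-s$,
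\begin{equation}\label{SharpLoss}
\ell(s,y,Hr^2)\geq N^{-C}e^{-q^2/(2H)}-Ce^{-cN}.
\end{equation}
If $H\leq1/N$, the right-hand side is nonpositive for suitable constants. The case $H\geq1$ follows from the case $H=1$ by monotonicity, since $q<M$. So let $1/N\leq H\leq1$, and put $H'=H-2/N^2$. Then $Hr^2=H'r^2+2\eps^2$ and $1/H'-1/H\leq4$. Hence
\[
\P\big(|rq+\bar W_{H'r^2}|\leq\eps\big)\geq\frac cN\,e^{-q^2/(2H')}\geq\frac cN\,e^{-q^2/(2H)}.
\]
When this event and \eqref{Coupling} occur, the point $y'=X^y_{H'r^2}$ satisfies $|y'-z|\leq2Nr$ and $|\xi(y')|\leq3\eps$. By b) and Proposition \ref{P:Touch} ii) with $h=\eps^2$, we then have $\ell(s+H'r^2,y',2\eps^2)\geq N^{-C}$. Now \eqref{SharpLoss} follows from \eqref{Add}.

\vspace{2mm}

\noindent\textsc{Step} 4. \emph{Lower bound.} Let $y$ be the point of the segment $[z,x_1]$ with $\xi(y)=5r/2$, and let $G=G(y)\in\Fc_{t_0}$. Then $\P(G)\geq N^{-C}$. Take any $N$-schedule from $t$, use the notation of Proposition \ref{P:Loss}, and set
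\[
V_s=\frac{\xi(X_{t_0})+\bar W_{t_0+r^2s}-\bar W_{t_0}}r,\qquad\vartheta_k=\frac{\theta_k'-t_0}{r^2}.
\]
Under $\P(\cdot\,|G)$, the process $V$ is a Brownian motion for $(\Fc_{t_0+r^2s})_{s\geq0}$, with $V_0\in[2,3]$, and $(\vartheta_k)$ is a schedule for this filtration. Let the events $A_k$ and the random variable $\Xi\in[0,N+1]$ be as in Theorem \ref{T:Lower}.

Suppose that $G$ occurs and that \eqref{Coupling} holds from $(t_0,X_{t_0})$. On $A_k$ we have
\[
\theta'_k\leq t_0+Nr^2,\qquad|X_{\theta_k'}-z|\leq Nr,\qquad|\xi(X_{\theta_k'})-rV_{\vartheta_k}|\leq\eps.
\]
Thus \eqref{SharpLoss} applies to the $k$-th term of $Z$, with $q=V_{\vartheta_k}$. On $A_N$ we also have $u(\tau,X_\tau)\geq N^{-C}$. If $\tau<t_0$, this is part of the definition of $G$. Otherwise $\tau=\theta'_N$, and it follows from a) and Proposition \ref{P:Touch} i). Therefore $Z\geq N^{-C}\Xi-CNe^{-cN}$.

Given $G$, property \eqref{Coupling} fails with probability at most $Ce^{-cN}$. Since $Z\geq0$, Theorem \ref{T:Lower} gives
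\[
\E[Z]\geq\P(G)\big(N^{-C}\E[\Xi|G]-CNe^{-cN}\big)\geq N^{-C}e^{-\sqrt{\lambda N}}
\]
for large $N$, uniformly over schedules. We conclude by \eqref{Z}, letting $\lambda\downarrow1/8$.
\end{proof}

\noindent\textbf{General stopping regions.} Without (B), the same tools give the following bounds.

\begin{Theorem}\label{T:General}
For all $N\geq2$:
\begin{enumerate}[\upshape i)]
\item if $\hat\tau^{t,x}$ is not a.s.\ constant, then $e_N(t,x)\geq e^{-C\sqrt N}$, where $C$ may depend on $(t,x)$;
\item if \textup{(C)} holds, then $\sup e_N\leq Ce^{-c\sqrt N}$;
\item if $d=2$, then $\sup e_N\leq Ce^{-cN^{1/4}}$;
\item if $d\geq3$, then $\sup e_N\leq C(N^{-1}\log^3N)^{d/(2d-4)}$.
\end{enumerate}
In \textup{iii)} and \textup{iv)} the constants depend only on $d,T,\kappa$ and the bounds in Assumption \textup{(A)}.
\end{Theorem}
\begin{proof}
Items ii)--iv) follow from Propositions \ref{P:Loss} and \ref{P:Gauge} and Theorem \ref{T:Upper}.

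By monotonicity, it suffices to prove i) for large $N$. We use Proposition \ref{P:Touch} with the scales \eqref{Scales}. Let $y\in[z,x_1]$ satisfy $|y-z|=3r$. From any point of $B(y,r)$, the diffusion stays in $B(y,2r)$ for a time $r^2$ and ends in $B(y,r)$ with probability at least $c$. This follows from (F4) and boundedly many applications of (F2), as in \textsc{Step} 4 of Proposition \ref{P:Touch}. By the Markov property, the event
\[
G'=G(y)\cap\big\{X_s\in B(y,2r)\text{ for all }s\in[t_0,t_0+\sqrt Nr^2]\big\}
\]
has probability at least $e^{-C\sqrt N}$.

Fix a schedule and suppose that $G'$ occurs. If $\tau\leq t_0+\sqrt Nr^2$, then $u(\tau,X_\tau)\geq N^{-C}$. Otherwise there is a first $k$ with $h'_k>r^2/\sqrt N$. For this $k$ we have $\theta'_k\leq t_0+\sqrt Nr^2$, hence $|X_{\theta'_k}-z|\leq5r$. Proposition \ref{P:Touch} ii), with $z'=z$ and $h=r^2/\sqrt N-\eps^2$, gives $\ell(\theta'_k,X_{\theta'_k},h'_k)\geq e^{-C\sqrt N}$. So $Z\geq e^{-C\sqrt N}$ on $G'$, and i) follows from \eqref{Z}.
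\end{proof}

\begin{Corollary}[American puts]\label{C:Put}
Consider the Black--Scholes model in logarithmic prices: $\sigma$ is constant, $\kappa>0$ and $b_i=\kappa-\frac12(\sigma\sigma^T)_{ii}$. Let $f=0$ and $g(x)=(k_0-\sum_iw_ie^{x_i})^+$, with $k_0,w_i>0$. If $v(t,x)>g(x)$, then $e^{-C\sqrt N}\leq e_N(t,x)\leq Ce^{-c\sqrt N}$. If moreover $d=1$, then \eqref{Law} holds.
\end{Corollary}
\begin{proof}
Let $s<T$. Since $v(s,\cdot)>0$, we have $g>0$ on $S_s$, so $S_s\neq\R^d$. Discounted prices are martingales. Hence, if $y'\leq y$ coordinatewise,
\[
v(s,y')\leq v(s,y)+\sum_iw_i\big(e^{y_i}-e^{y_i'}\big).
\]
For $y\in S_s$ the right-hand side equals $g(y')$, so $y'\in S_s$. This proves (C).

It remains to check that $\hat\tau^{t,x}$ is not constant. It exceeds $t$. It cannot equal a constant $s\in(t,T)$, because $X^{t,x}_s$ has full support. If all the sets $S_s$ with $t<s<T$ were empty, we would have $v(s,\cdot)\leq k_0e^{-\kappa(T-s)}<\sup g$, which is impossible. So one of them contains an orthant, and $\P(\hat\tau^{t,x}<T)>0$.
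\end{proof}

\noindent\textbf{The role of the dimension.} The exponents in Theorem \ref{T:General} iii) and iv) are optimal. The second example below uses the critical scaling for perforated domains \cite{CM}.

\begin{Theorem}\label{T:Examples}
Let $X^x=x+W$, $f=0$, $\kappa=0$ and $T=1$.
\begin{enumerate}[\upshape i)]
\item If $d=2$, there exist a $1$-Lipschitz function $g\colon\R^2\to[0,1]$ and a point $x$ such that $e_N(0,x)\geq e^{-CN^{1/4}}$ for all $N\geq1$.
\item If $d\geq3$, for every $N\geq1$ there exist a $1$-Lipschitz function $g\colon\R^d\to[0,1]$ and a point $x$ such that $e_N(0,x)\geq cN^{-d/(2d-4)}$, where $c$ depends only on $d$.
\end{enumerate}
\end{Theorem}
\begin{proof}
\emph{Proof of} i). For $j\geq1$ let $L_j=2^j$, $\delta_j=e^{-4L_j}$ and $z_j=(32\sqrt{L_j},-\delta_j)$. We take
\[
g(y)=\sum_{j\geq1}(\delta_j-|y-z_j|)^+,\qquad x=(0,1).
\]
The discs $B(z_j,\delta_j)$ lie in the closed lower half-plane, and $z_j$ is at distance at least $8\sqrt{L_j}$ from all the other discs. By monotonicity it suffices to consider $N=L_j^4$ with $j$ large. We drop the index $j$, and set
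\[
\mathcal A=\{y:e^{-3L}\leq|y-z|\leq e^{-L}\},\qquad\bar h(y)=\frac{|y-z|^2}{64L}.
\]

\noindent\textsc{Step} 1. \emph{Reaching the annulus.} By the reflection principle, with probability at least $e^{-C_1L}$ the process stays in the upper half-plane until $t_0=1/4$ and ends in $B(z+(0,e^{-2L}),e^{-2L}/2)$. Let $G$ be the event that this happens and that $|X|\leq C_2\sqrt L$ on $[0,t_0]$. By (F4), we can fix $C_2\geq33$ so that $\P(G)\geq e^{-C_1L}/2$.

\vspace{2mm}

\noindent\textsc{Step} 2. \emph{The two costs.} If $s\leq1/2$, $g(y)=0$ and $|y|\leq C_2\sqrt L$, then
\begin{equation}\label{Ex1}
u(s,y)\geq\E[g(y+W_{1/2})]\geq e^{-CL}.
\end{equation}
Next, let $s\leq1-\delta^2$. The first coordinate of $W$ stays above $\delta$ on $[\delta^2,1]$ with probability at least $c\delta$. Therefore
\[
\E\big[v(s+\delta^2,z+W_{\delta^2})\big]\leq\E\Big[\sup_{[\delta^2,1]}g(z+W)\Big]\leq\delta(1-c\delta)+\P\Big(\sup_{[0,1]}|W|\geq8\sqrt L\Big)\leq\delta-c\delta^2+4\delta^4.
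\]
Since $v(s,z)\geq\delta$ and $\ell$ is Lipschitz, $\ell(s,\cdot,\delta^2)\geq c\delta^2$ on $B(z,c\delta^2)$. On $\mathcal A$ we have $\bar h\geq2\delta^2$. Hence \eqref{Add} and (F1) give
\begin{equation}\label{Ex2}
\ell(s,y,h)\geq e^{-CL}\qquad\text{for }s\leq1/2,\ y\in\mathcal A,\ h\geq\bar h(y).
\end{equation}

\noindent\textsc{Step} 3. \emph{Exhausting the schedule.} In the clock $\int_{t_0}^s|X_{s'}-z|^{-2}ds'$, the process $\log|X-z|$ is a real Brownian motion. On $G$ it starts within distance $1$ of $-2L$. Let $\varsigma$ be the time at which the clock reaches $L^3$. Given $G$, the process $X$ stays in $\mathcal A$ on $[t_0,\varsigma]$ with probability at least $\cos(\frac\pi{2L})e^{-\pi^2L/8}\geq e^{-2L}$. In that case $\varsigma\leq t_0+L^3e^{-2L}\leq1/2$.

Fix a schedule. We discard the event that, for some $k<N$, the process moves by more than $|X_{\theta'_k}-z|/2$ within a time $\bar h(X_{\theta'_k})$ after $\theta'_k$. By (F4), its probability given $G$ is at most $4Ne^{-4L}\leq e^{-2L}/2$. An event of probability at least $e^{-CL}$ remains, and we claim that $Z\geq e^{-CL}$ on it.

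If $\tau\leq\varsigma$, this follows from \eqref{Ex1}. Otherwise the clock increases by at least $L^3/N=1/L$ on some interval $[\theta'_k,\theta'_{k+1}]$ with $\theta'_k<\varsigma$. A step with $h'_k\leq\bar h(X_{\theta'_k})$ increases the clock by at most $1/(16L)$. Hence $h'_k>\bar h(X_{\theta'_k})$, and \eqref{Ex2} applies. We conclude by \eqref{Z}.

\vspace{2mm}

\noindent\emph{Proof of} ii). Let $\Gamma\geq0$ be the Green function of the torus $\R^d/\Z^d$, shifted by a constant. It is periodic and locally integrable, $\frac12\Delta\Gamma=1$ outside $\Z^d$, and $|y|^{d-2}\Gamma(y)$ has a finite positive limit at $0$. For a small $\eta>0$, set
\[
R=\sqrt{\eta/N},\qquad\delta=R^{d/(d-2)},\qquad g(y)=\big(\delta-\dist(y,R\Z^d)\big)^+,\qquad\Psi(y)=R^2\Gamma(y/R),
\]
and $x=(R/2,\dots,R/2)$. The constants below depend only on $d$. We have $\Psi(x)\leq CR^2$. Since $(\delta/R)^{d-2}=R^2$, we also have $\Psi\geq c$ within distance $\delta$ of $R\Z^d$, and $\Psi\leq C$ at distance at least $\delta/2$ from it. In particular $g\leq C\delta\Psi$.

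By It\^o's formula and Fatou's lemma, $\E[\Psi(y+W_h)]\leq\Psi(y)+h$. If $h\geq R^2$, then $\E[\Psi(y+W_h)]\leq CR^2$, because the heat kernel of the torus is bounded after time $1$. Thus $\E[\Psi(y+W_h)]\leq\Psi(y)+CR^2$ for every $h$. Applying this at each step of a schedule, we obtain
\[
v_N(0,x)\leq C\delta(N+1)R^2\leq C\eta\delta.
\]
On the other hand, let $\zeta$ be the minimum of $1$ and the first time at which $\dist(X,R\Z^d)\leq\delta/2$. It\^o's formula gives $\E[\Psi(X_\zeta)]=\Psi(x)+\E[\zeta]$, so
\[
\P(\zeta=1)\leq\E[\Psi(X_\zeta)]\leq C\P(\zeta<1)+\E[\Psi(X_1)]\leq C\P(\zeta<1)+CR^2.
\]
For small $\eta$ this yields $\P(\zeta<1)\geq c$, hence $v(0,x)\geq c\delta$. Fixing $\eta$ small enough, we get $e_N(0,x)\geq c\delta$, which is the claim.
\end{proof}

\section{Approximation results for hitting times}\label{S:Approx}

In this section $b,\sigma$ satisfy Assumption (A), and $S$ is any \emph{barrier}: a closed subset of $[0,T]\times\R^d$ whose sections $S_t$ increase with $t$, with $S_T=\R^d$. We denote its hitting time by $\hat\tau^{t,x}$, and define $\pi$ and $\Ec_N$ as in \eqref{Ec}. We also write $A(z)=(\sigma\sigma^T(z))^{-1/2}$.

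\vspace{2mm}

\noindent\textbf{Gauges.} We measure the distance to $S$ by a function that behaves, along $X$, at worst like a Bessel process of dimension $\alpha$.

\begin{Definition}\label{D:Gauge}
Let $\alpha\geq1$ and $\beta\in(0,1)$. A \emph{gauge of type $(\alpha,\beta)$} is a function $\rho\colon[0,T]\times\R^d\to[0,R]$, with $0<R\leq1$, such that for some $K\geq1$:
\begin{enumerate}[\upshape 1)]
\item $\rho$ is nonincreasing and right-continuous in $t$, and $K$-Lipschitz in $x$;
\item $\rho=0$ on $S$, and $\dist(x,S_t)\leq K\rho(t,x)$ whenever $\rho(t,x)<R$;
\item if $r=\rho(t,x)\in(0,R)$, there is a $K$-Lipschitz function $\psi$ of class $C^2$ on $B(x,r/K)$, with $\psi(x)=r$, such that on this ball
\[
\psi\geq\rho(t,\cdot),\qquad\beta\leq|\sigma^T\nabla\psi|\leq1,\qquad2\psi\Lc\psi\leq(\alpha-1)|\sigma^T\nabla\psi|^2+K\psi.
\]
\end{enumerate}
\end{Definition}

\noindent By 3), $|\sigma^T\nabla\rho|\leq1$ wherever $\rho(t,\cdot)$ is differentiable. If $0<R'<R$, then $\rho\wedge R'$ is a gauge with the same $\alpha,\beta,K$. We may therefore take $R$ as small as we wish.

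\begin{Proposition}\label{P:Gauge}
\quad
\begin{enumerate}[\upshape i)]
\item Every barrier has a gauge of type $(d,\beta)$ for every $\beta<1$, with $R$ and $K$ independent of the barrier.
\item Under \textup{(B)}, there is a gauge of type $(1,\beta)$ for every $\beta<1$.
\item Under \textup{(C)}, there is a gauge of type $(\alpha,\beta)$ for some $\alpha<2$ and some $\beta>0$.
\end{enumerate}
\end{Proposition}
\begin{proof}
In each case we take $R$ small and $\rho(t,\cdot)=R\wedge\inf\psi$, where $\psi$ ranges over a family indexed by points or balls contained in $S_t$. The infimum will be attained wherever $0<\rho<R$. Monotonicity in $t$ is then clear. For right-continuity at $(t,x)\notin S$, let $t_n\downarrow t$ with $\rho(t_n,x)<R$. The minimizing points or balls converge along a subsequence, and their limit is contained in $S_t$ because $S$ is closed. In i) and ii) we fix $\beta'\in(\beta,1)$.

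\vspace{2mm}

\noindent i) For $z\in S_t$ let $\psi(y)=\beta'|A(z)(y-z)|$. For $y\neq z$,
\[
|\sigma(z)^T\nabla\psi|=\beta',\qquad\psi\,\tr\big(\sigma\sigma^T(z)\nabla^2\psi\big)=(d-1)(\beta')^2.
\]
The functions $\nabla\psi$ and $\psi\nabla^2\psi$ are bounded. Replacing $\sigma(z)$ by $\sigma(y)$ and adding the drift therefore produces errors of order $\psi$. This gives 1)--3) for small $R$ and large $K$.

\vspace{2mm}

\noindent ii) Let $\bar\sigma$ be a mollification of $\sigma$. We take it so close to $\sigma$ that $\beta'|\sigma(y)^T\nu|/|\bar\sigma(y)^T\nu|$ stays in a compact subinterval of $(\beta,1)$, for all $y$ and all unit vectors $\nu$. For $B(z,R_0)\subset S_t$, let $\psi=0$ on this ball and, outside it,
\[
\psi(y)=\beta'\,\frac{|y-z|-R_0}{|\bar\sigma(y)^T\nu(y)|},\qquad\nu(y)=\frac{y-z}{|y-z|}.
\]
On $\{0<\psi\leq2\}$ we have $\nabla\psi=\beta'\nu/|\bar\sigma^T\nu|+O(\psi)$, and $\nabla^2\psi$ is bounded. This gives 3) with $\alpha=1$. Condition (B) ensures that $\rho=0$ on $S$, and the other properties are immediate.

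\vspace{2mm}

\noindent iii) By ellipticity we can choose $p>0$ with $\tr(\sigma\sigma^T(y')\nabla^2|y|^{-p})\geq0$ for all $y'$ and $y\neq0$. Let $F(s)=2-s^{-p}$ and $M=2/\eps_0$. Choose $k\geq1$ with $F(2M)^k>3MF(M)^k$. Define $H=1$ on $[0,1]$, $H=F^k$ on $[1,3M]$, and $H(s)=F(3M)^ks/(3M)$ for $s\geq3M$. For each ball $B(z,\varrho)\subset S_t$ with $\varrho>0$, let
\[
\psi(y)=c_0\,\varrho\,H\big(|y-z|/\varrho\big),
\]
where $c_0>0$ is so small that $|\sigma^T\nabla\psi|\leq1$ almost everywhere.

Put $D=\dist(x,S_t)$. Since $H(s)\geq s/(3M)$, we always have $\psi(x)\geq c_0D/(3M)$. By (C), applied at arbitrarily small scales, $\rho$ vanishes on $S$. This proves 2), and shows that $\rho(t,x)<R$ implies $D\leq1$ when $R$ is small.

Let $0<D\leq1$. Condition (C) provides a ball with $\varrho=\eps_0D$ and $|x-z|\leq2D$, for which $\psi(x)\leq c_0DF(M)^k$. Any ball with $|x-z|\geq2M\varrho$ gives $\psi(x)\geq c_0DF(2M)^k/(3M)$, which is larger. So the infimum is attained at a ball with
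\[
D/(2M)\leq\varrho\leq DF(M)^k,\qquad\varrho+D\leq|x-z|\leq2M\varrho.
\]
For large $K$ we then have $1<|y-z|/\varrho<3M$ on $B(x,r/K)$. There $\psi$ is smooth, $|\nabla\psi|\geq c$, and $\tr(\sigma\sigma^T\nabla^2\psi^{1/k})\leq0$. The last inequality reads $\psi\tr(\sigma\sigma^T\nabla^2\psi)\leq(1-1/k)|\sigma^T\nabla\psi|^2$. Thus 3) holds with $\alpha=2-1/k$.
\end{proof}

\noindent\textbf{Construction of schedules.} The type of the gauge determines how well the hitting time can be approximated.

\begin{Theorem}\label{T:Upper}
Suppose that $S$ has a gauge of type $(\alpha,\beta)$.
\begin{enumerate}[\upshape i)]
\item If $\alpha<2$, then $\limsup_{N\to\infty}N^{-1/2}\log\sup\Ec_N\leq-(2-\alpha)\beta/\sqrt8$.
\item If $\alpha=2$, then $\sup\Ec_N\leq Ce^{-cN^{1/4}}$.
\item If $\alpha>2$, then $\sup\Ec_N\leq C(N^{-1}\log^3N)^{\alpha/(2\alpha-4)}$ for $N\geq2$.
\end{enumerate}
The constants depend on $S$ only through $\alpha,\beta,K,R$.
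\end{Theorem}
\begin{proof}
\textsc{Step} 1. \emph{Verification.} Let $\Phi_n$ be bounded Borel functions with $\Phi_0(t,x)\geq1\wedge\dist(x,S_t)$. Suppose that, for each $n$, there is a Borel waiting time $h=h^{(n)}(t,x)\in[0,T-t]$ such that
\begin{equation}\label{Super}
\sqrt h\,\pi(t,x,h)+\E\big[\Phi_n(t+h,X^x_h)\big]\leq\Phi_{n+1}(t,x).
\end{equation}
Then $\Ec_N\leq\Phi_N$. To see this, take the schedule $h_k=h^{(N-1-k)}(\theta_k,X_{\theta_k})$ and apply the strong Markov property $N$ times.

\vspace{2mm}

\noindent\textsc{Step} 2. \emph{The waiting rule.} Fix $\eta\in(0,1/8]$. From now on $R$ is small and $a$ is large, depending on $\eta$. The constants $c,C$ may depend on $\eta$, but not on $R$ or $a$. For $r=\rho(t,x)>0$, let
\begin{equation}\label{Rule}
h=\frac{r^2}{a^2}\wedge\inf\big\{s\geq0:\rho(t+s,x)\leq(1-\eta)r\big\}.
\end{equation}
This is a Borel function of $(t,x)$, and $t+h\leq T$ because $\rho(T,\cdot)=0$. We claim that
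\begin{equation}\label{Miss}
\pi(t,x,h)\leq Ce^{-(1-4\eta)a^2/2}.
\end{equation}
On the ellipsoid $\{y:|A(x)(y-x)|\leq r\}$, the bound $|\sigma^T\nabla\rho|\leq1$ gives
\[
|\rho(s,y)-\rho(s,x)|\leq(1+CR)|A(x)(y-x)|.
\]
If $X=X^{t,x}$ meets $S$ at a time $s<t+h$, then $\rho(s,X_s)=0$, while $\rho(s,x)>(1-\eta)r$. So $|A(x)(X-x)|$ has reached the level $(1-\eta)r/(1+CR)$. Until it does so, for every unit vector $e$, the process $\langle e,A(x)(X-x)\rangle$ is the sum of a drift bounded by $CRr$ and a martingale with bracket at most $(1+CR)r^2/a^2$. Choose finitely many unit vectors such that $\max_e\langle e,y\rangle\geq(1-\eta/2)|y|$ for all $y$. For small $R$, (F4) gives $\pi\leq C\exp(-(1-2\eta)^2a^2/2)$, which implies \eqref{Miss}.

By right-continuity of $\rho$, at least one of the following cases occurs:
\[
\text{(I)}\ \ \rho(t+h,x)\leq(1-\eta)r;\qquad\text{(II)}\ \ h=r^2/a^2,\ r=R;\qquad\text{(III)}\ \ h=r^2/a^2,\ r<R.
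\]
Let $r'=\rho(t+h,X^x_h)$. Let $\zeta$ be the minimum of $h$ and the exit time of $X^x$ from $B(x,\eta r/(2K))$. Then
\begin{equation}\label{Move}
r'\leq\rho(t+h,x)+K|X^x_h-x|,\qquad\E|X^x_h-x|\leq Cr/a,\qquad\P(\zeta<h)\leq Ce^{-ca^2}.
\end{equation}
In case (III), let $\psi$ be as in Definition \ref{D:Gauge}. We have $|\psi(X^x)-r|\leq\eta r/2$ up to time $\zeta$, and $r'\leq\psi(X^x_\zeta)$ on $\{\zeta=h\}$. Moreover, for every real $\gamma\neq0$,
\begin{equation}\label{Power}
\frac1\gamma\Lc\psi^\gamma=\frac{\psi^{\gamma-2}}2\Big(2\psi\Lc\psi+(\gamma-1)|\sigma^T\nabla\psi|^2\Big)\leq\frac{\psi^{\gamma-2}}2\Big((\alpha-2+\gamma)|\sigma^T\nabla\psi|^2+2KR\Big).
\end{equation}

\noindent\textsc{Step} 3. \emph{Proof of} i). Let $\gamma=1-\alpha/2\in(0,1/2]$ and $\mu=\gamma^2\beta^2/2\leq1/8$. Fix $R$ small enough for \textsc{Step} 2 and such that $2KR\leq\eta\gamma\beta^2$. Set $\Psi(t,x)=e^{(T-t)/R^2}\rho(t,x)^\gamma$. We claim that, for large $a$,
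\begin{equation}\label{Contract}
\E\big[\Psi(t+h,X^x_h)\big]\leq\Big(1-\frac{(1-4\eta)\mu}{a^2}\Big)\Psi(t,x).
\end{equation}
In case (I), \eqref{Move} and Jensen's inequality give $\E[(r')^\gamma]\leq(1-\eta+C/a)^\gamma r^\gamma$. In case (II), $r'\leq r$ and the exponential factor is multiplied by $e^{-1/a^2}$. In case (III), \eqref{Power} gives $\Lc\psi^\gamma\leq-(1-3\eta)\mu r^{\gamma-2}$ up to time $\zeta$. By It\^o's formula, the Cauchy--Schwarz inequality and \eqref{Move},
\[
\E[(r')^\gamma]\leq\E[\psi(X^x_\zeta)^\gamma]+\E\big[(r')^\gamma\one_{\{\zeta<h\}}\big]\leq r^\gamma\Big(1-\frac{(1-3\eta)\mu}{a^2}+Ce^{-ca^2}\Big).
\]
This proves \eqref{Contract} in all cases.

Now let $\lambda=(1-5\eta)^2\mu$ and, for a large $n_0$,
\[
U_n=\sqrt{\lambda(n+n_0)},\qquad\Phi_n=\frac KR\,e^{U_0-U_n}\Psi.
\]
Then $\Phi_0\geq K\rho/R\geq1\wedge\dist(x,S_t)$. Where $\rho=0$ we take $h^{(n)}=0$, and \eqref{Super} is trivial. Elsewhere we use \eqref{Rule} with $a^2=2U_n/(1-5\eta)$. Note that $1-4\eta\geq(1+\eta)(1-5\eta)$ and $\sqrt h\leq r^\gamma$. By \eqref{Miss} and \eqref{Contract}, for $n_0$ large the left-hand side of \eqref{Super} is at most
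\[
\Phi_n\Big(Ce^{-\eta U_n}+1-(1+\eta)\frac\lambda{2U_n}\Big)\leq\Phi_n\Big(1-\frac\lambda{2U_n}\Big)\leq\Phi_{n+1}.
\]
The last inequality holds because $U_{n+1}-U_n\leq\lambda/(2U_n)$. Hence the upper limit in i) is at most $-(1-5\eta)\sqrt\mu$. Since $\sqrt\mu=(2-\alpha)\beta/\sqrt8$, it remains to let $\eta\downarrow0$.

\vspace{2mm}

\noindent\textsc{Step} 4. \emph{Proof of} ii) \emph{and} iii). Take $\eta=1/8$. For large $L$, set
\[
\delta=e^{-L},\qquad a^2=12L,\qquad p=\alpha-2+\frac1L,\qquad q(r)=1\wedge\Big(\frac\delta{2r}\Big)^p,\quad q(0)=1.
\]
Let $R=\beta^2/(4KL)$ if $\alpha=2$, and $R=\delta^{1-2/\alpha}$ if $\alpha>2$. In both cases $\delta<R\leq\beta^2/(4KL)$. We take $h=0$ where $\rho\leq\delta$, and use \eqref{Rule} elsewhere. By \eqref{Miss}, $\pi\leq C\delta^3$.

Let $r>\delta$. In case (I) we have $r'\leq(1-\eta/2)r$ on $\{\zeta=h\}$, so
\[
\E[q(r')]\geq q(r)(1+\eta p/2)(1-Ce^{-cL}).
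\]
In case (III), \eqref{Power} with $\gamma=-p$ gives $\Lc\psi^{-p}\geq p\beta^2\psi^{-p-2}/(4L)$. Since $\psi(X^x)\geq\delta/2$ up to time $\zeta$, It\^o's formula yields
\[
\E[q(r')]\geq\E\big[q(\psi(X^x_\zeta))\one_{\{\zeta=h\}}\big]\geq q(r)\big(1+cpL^{-2}-Ce^{-cL}\big).
\]
As $p\geq1/L$, in both cases we obtain $\E[q(r')]\geq q(r)+2\chi$, where $\chi=cpL^{-2}q(R)$. Now set
\[
\Psi(t,x)=e^{\chi a^2(T-t)/R^2}\big(2-q(\rho(t,x))\big)\one_{\{\rho(t,x)>\delta\}}.
\]
Then $\E[\Psi(t+h,X^x_h)]\leq e^{-\chi}\Psi(t,x)$ in cases (I) and (III). The same holds in case (II), because $r'\leq r$ and the exponential factor is multiplied by $e^{-\chi}$. Thus \textsc{Step} 1 applies to $\Phi_n=K\delta+Cn\delta^3+e^{-\chi n}\Psi$. For $N_L=\lceil Ta^2/R^2+L/\chi\rceil$, it gives
\[
\sup\Ec_{N_L}\leq(K+2)\delta+CN_L\delta^3.
\]
We have $q(R)\geq c(\delta/R)^{\alpha-2}$. Hence $N_L\leq CL^4$ if $\alpha=2$, and $N_L\leq CL^3\delta^{4/\alpha-2}$ if $\alpha>2$. In both cases $\sup\Ec_{N_L}\leq Ce^{-L}$. Since $\Ec_N\leq1$ and $\Ec_N$ is nonincreasing in $N$, ii) and iii) follow by solving for $L$.
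\end{proof}

\noindent\textbf{A limit on all schedules.} The last result concerns a real Brownian motion and the level $0$. In the random variable $\Xi$ below, the first term records that the inspections run out away from this level. The others measure the risk of crossing it between two inspections. We use the convention $e^{-y^2/0}=0$ for $y\neq0$.

\begin{Theorem}\label{T:Lower}
For every $\lambda>1/8$ there exist $M>4$ and $c>0$ with the following property. Let $V$ be a real Brownian motion for a filtration $(\mathcal G_s)_{s\geq0}$, with $V_0\in[2,3]$. Let $0=\vartheta_0\leq\dots\leq\vartheta_N$ be finite stopping times such that each $H_k=\vartheta_{k+1}-\vartheta_k$ is $\mathcal G_{\vartheta_k}$-measurable. Set
\begin{gather*}
A_k=\big\{V_{\vartheta_j}\in(1,M)\text{ for all }j\leq k,\text{ and }H_j\leq1\text{ for all }j<k\big\},\\
\Xi=\one_{A_N}+\sum_{k<N}\one_{A_k}\exp\Big(-\frac{V_{\vartheta_k}^2}{2H_k}\Big).
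\end{gather*}
Then $\E[\Xi]\geq c\,e^{-\sqrt{\lambda N}}$.
\end{Theorem}
\begin{proof}
\textsc{Step} 1. \emph{A test function.} We use the oscillating solution of Euler's equation, which classically shows that Hardy's constant is optimal. Choose $\omega\in(0,1]$ with $\lambda_1=\frac18+\frac{\omega^2}2<\lambda$, and let $M=e^{\pi/\omega}$. Define
\[
\phi(y)=\sqrt{y/M}\,\sin(\omega\log y)\quad\text{on }[1,M],\qquad\phi=0\quad\text{elsewhere}.
\]
Then $0\leq\phi\leq1$, and $\frac12\phi''=-\lambda_1\phi/y^2$ on $(1,M)$. Let $(P_h)$ be the Brownian semigroup. We claim that, for some $h_0\in(0,1]$,
\begin{equation}\label{Semigroup}
P_h\phi(y)\geq e^{-\lambda h/y^2}\phi(y),\qquad y\in[1,M],\ 0\leq h\leq h_0.
\end{equation}
The formula defining $\phi$ is negative just outside $[1,M]$. Cutting it off gives a smooth compactly supported $\tilde\phi\leq\phi$ that equals $\phi$ on $[1,M]$. For $y\in[1,M]$, Taylor's formula yields
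\[
P_h\phi(y)\geq P_h\tilde\phi(y)\geq\big(1-\lambda_1h/y^2\big)\phi(y)-Ch^2.
\]
Since $\phi\geq c\dist(\cdot,\{1,M\})$ on $[1,M]$, we also have $P_h\phi(y)\geq c\sqrt h$ for $h\leq1$. Consequently
\[
(1+Ch^{3/2})P_h\phi(y)\geq\big(1-\lambda_1h/y^2\big)\phi(y).
\]
As $\lambda_1<\lambda$ and $y\leq M$, this implies \eqref{Semigroup}.

\vspace{2mm}

\noindent\textsc{Step} 2. \emph{One inspection.} Let $U_n=\sqrt{\lambda(n+n_0)}$, with $n_0$ so large that $M^2/(2U_0)\leq h_0$. For $y\in(1,M)$, $h\geq0$ and $n\geq0$ we have
\begin{equation}\label{Sub}
e^{-U_{n+1}}\phi(y)\leq e^{-y^2/(2h)}+\one_{\{h\leq1\}}e^{-U_n}P_h\phi(y).
\end{equation}
Indeed, if $y^2\leq2hU_{n+1}$, the first term on the right suffices. Otherwise $h\leq h_0$ and
\[
\lambda h/y^2\leq\lambda/(2U_{n+1})\leq U_{n+1}-U_n,
\]
so the second term suffices by \eqref{Semigroup}.

\vspace{2mm}

\noindent\textsc{Step} 3. \emph{Iteration.} Put $m_k=e^{-U_{N-k}}\E[\one_{A_k}\phi(V_{\vartheta_k})]$. On $A_k$, apply \eqref{Sub} with $y=V_{\vartheta_k}$, $h=H_k$ and $n=N-k-1$. Since $H_k$ is $\mathcal G_{\vartheta_k}$-measurable and $\phi$ vanishes outside $(1,M)$, the strong Markov property gives
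\[
m_k\leq\E\Big[\one_{A_k}\exp\Big(-\frac{V_{\vartheta_k}^2}{2H_k}\Big)\Big]+m_{k+1},\qquad k<N.
\]
Summing over $k$ and using $m_N\leq\P(A_N)$, we obtain
\[
\E[\Xi]\geq m_0\geq e^{-U_N}\min_{[2,3]}\phi\geq c\,e^{-\sqrt{\lambda N}}.\qedhere
\]
\end{proof}

\end{document}
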